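\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cop}{\mathcal{C}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\os}[2]{\langle #1 , #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sectional products of copulas and the deformation of the Markov product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov product of $2$-copulas $A$ and $B$ is associative, has the upper Fr\'echet--Hoeffding bound as its unit, and is computed at $(u,v)$ from the sections $A(u,\cdot)$ and $B(\cdot,v)$ alone.
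We determine all binary operations on $2$-copulas with these three properties, without any regularity assumption.
They form one explicit family $*_\gamma$, $0\le\gamma\le\infty$, which joins the Markov product to the Demazure product of permutons.
For $\gamma>0$, the $*_\gamma$-powers of every copula converge, and every idempotent is an ordinal sum of Frank copulas (of the lower Fr\'echet--Hoeffding bound if $\gamma=\infty$).
It follows that an idempotent of the Markov product is a limit of $*_\gamma$-idempotents as $\gamma\downarrow0$ if and only if it is stochastically monotone.
Finally, multiplication in the Iwahori--Hecke algebra of the symmetric group on $n$ letters with parameter $e^{-\gamma/n}$ concentrates around $*_\gamma$, uniformly in $\gamma$ and in the two permutations being multiplied.
\end{abstract}

\section{Introduction}

Composing two dependence structures into a third is a basic operation in the theory of copulas.
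Let $X,Y,Z$ be continuous random variables such that $X$ and $Z$ are conditionally independent given $Y$.
If $A$ and $B$ are the copulas of $(X,Y)$ and $(Y,Z)$, then the copula of $(X,Z)$ is the \emph{Markov product}
\[
(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\dd t
\]
of \citet{DNO}.
On the set of all copulas, this product takes no notice of the order of the unit interval.
Its idempotents correspond to arbitrary conditional expectations, and powers need not converge.
\citet{SS} showed that the order reappears for stochastically increasing copulas, that is, for copulas which are concave in the first variable.
These are exactly the copulas $C$ with $D*C\le C$ for all $D$.
Their powers converge, and the idempotents among them are the ordinal sums of the independence copula $\Pi$.

A second associative product has come from combinatorics, where copulas are known as permutons.
Starting from a tropical formula of Chan and Pflueger (see \citealp{Pflueger}), \citet{Defant} extended the Demazure product of permutations to permutons; the resulting monoid is studied further by \citet{PT}.
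In copula notation, and up to the order of the factors, the \emph{Demazure product} is
\[
(A*_\infty B)(u,v)=\max_{0\le t\le1}\bigl(A(u,t)+B(t,v)-t\bigr).
\]
Here $D*_\infty C\le C$ holds for all $C$ and $D$.
Thus every copula behaves under the Demazure product as a stochastically increasing one does under the Markov product.

Both operations have the upper Fr\'echet--Hoeffding bound $C^+$ as their unit.
Both also follow the row-by-column rule of matrix multiplication: the value at $(u,v)$ depends only on $A(u,\cdot)$ and $B(\cdot,v)$.
Many operations have these two properties, among them the generalized Markov products of \citet{DKQS} and \citet{RS}, which depend on a whole family of copulas.
We ask which of all such operations are associative, and call those \emph{sectional products}.

Our main result, Theorem~\ref{thm:main}, answers this question completely.
The sectional products are $*_0=*$, the Demazure product $*_\infty$, and the operations
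\begin{equation}\label{eq:product}
(A*_\gamma B)(u,v)=\frac1\gamma\log\left(1+\gamma\int_0^1e^{\gamma(A(u,t)+B(t,v)-t)}\,\partial_2A(u,t)\,\partial_1B(t,v)\dd t\right)
\end{equation}
with $0<\gamma<\infty$.
We assume neither continuity nor linearity nor an integral representation.
In particular, the Markov product is the only sectional product for which $\Pi$ is idempotent.
To our knowledge, the products \eqref{eq:product} and the classification are both new.

The family explains the special position of stochastic monotonicity.
Theorem~\ref{thm:iterates} shows that for $\gamma>0$ the conclusions of Siburg and Strothmann on powers and idempotents hold for \emph{all} copulas, with the copulas of \citet{Frank} in place of $\Pi$.
As a consequence, the stochastically monotone idempotents are exactly those idempotents of the Markov product which persist under the deformation (Corollary~\ref{cor:persist}).

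The family also has a probabilistic meaning.
The two endpoints are continuous versions of two products of permutations, namely composition (see, e.g., \citealp{Gorski}) and the Demazure product.
These are joined by the multiplication in the Iwahori--Hecke algebra, which can be read as a random product of permutations \citep{DR,Bufetov}.
Permuton limits are known for particular elements of this algebra, such as the Mallows measure \citep{Starr} and random subwords of a reduced word of the longest permutation \citep{Tikhonov}.
Theorem~\ref{thm:hecke} treats the multiplication itself: the random product of any two permutations is concentrated around their $*_\gamma$-product.

After collecting notation in Section~\ref{sec:notation}, we construct the products $*_\gamma$ in Section~\ref{sec:family} and prove in Section~\ref{sec:classification} that there are no other sectional products.
Section~\ref{sec:idempotents} is devoted to powers, idempotents and stochastic monotonicity, and Section~\ref{sec:hecke} to the Hecke algebra.

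\section{Notation and preliminaries}\label{sec:notation}

We write $\Cop$ for the set of $2$-copulas, $C^-$ and $C^+$ for the Fr\'echet--Hoeffding bounds, $C^\top$ for the transpose of $C$, and $d_\infty$ for the uniform distance; see \citet{Nelsen}.
Pointwise and uniform convergence agree on $\Cop$.
The words increasing and decreasing are used in the weak sense.
If $(U,V)$ has distribution function $C$, the Markov operator of $C$ is
\[
T_Cf(u)=\partial_u\int_0^1\partial_2C(u,t)f(t)\dd t=\E(f(V)\mid U=u).
\]
It determines $C$, and $T_{A*B}=T_AT_B$ \citep{ODN}.

For disjoint open intervals $I_k\subseteq(0,1)$, the ordinal sum $(\os{I_k}{C_k})_k$ carries a rescaled copy of $C_k$ on $I_k^2$ and equals $C^+$ elsewhere.
Its Markov operator acts as a rescaled copy of $T_{C_k}$ on $I_k$ and as the identity outside these intervals.
Hence the Markov product of two ordinal sums over the same intervals is taken summand by summand.
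Every copula $C$ is an ordinal sum over the components of $\{t: C(t,t)<t\}$, with summands satisfying $C_k(t,t)<t$ on $(0,1)$ \citep{MS}.

A \emph{profile} is an increasing $1$-Lipschitz function $a$ on $[0,1]$ with $a(0)=0$.
We call $a'$ its density and $a(1)$ its mass, and write $a\preceq\tilde a$ if $a'\le\tilde a'$ almost everywhere.
The row sections $C(u,\cdot)$ and the column sections $C(\cdot,v)$ of a copula are profiles of mass $u$ and $v$, respectively.
The sections of $C^+$ are $e_u(t)=\min(u,t)$.
Conversely, any profiles $a\preceq\tilde a$ are row sections of one copula, obtained by interpolating linearly in $u$ between $e_0,a,\tilde a,e_1$.

\begin{definition}
A map $\diamond:\Cop\times\Cop\to\Cop$ is a \emph{sectional product} if it is associative, has $C^+$ as a two-sided unit, and satisfies
\[
(A\diamond B)(u,v)=\Phi\bigl(A(u,\cdot),B(\cdot,v)\bigr)
\]
for some function $\Phi$ on pairs of profiles. We call $\Phi$ the \emph{pairing} of $\diamond$.
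\end{definition}

Since $u$ and $v$ are the masses of the two sections, explicit dependence on $u$ and $v$ is allowed.
A sectional product acts on profiles from both sides by
\[
(A\diamond b)(u)=\Phi(A(u,\cdot),b),\qquad (a\diamond B)(v)=\Phi(a,B(\cdot,v)).
\]
These functions are sections of products of copulas, so they are profiles of the same mass as $b$ and $a$, respectively.
The unit law and associativity give
\begin{equation}\label{eq:axioms}
\begin{gathered}
\Phi(e_u,b)=b(u),\qquad \Phi(a,e_v)=a(v),\\
\Phi(a\diamond B,b)=\Phi(a,B\diamond b),\qquad (A\diamond B)\diamond b=A\diamond(B\diamond b).
\end{gathered}
\end{equation}
The operation $(A,B)\mapsto(B^\top\diamond A^\top)^\top$ is again a sectional product, with pairing $\Phi(b,a)$.
Statements about all pairings therefore remain true when the two arguments are exchanged.

Let $I=(r,s)$.
A profile $a$ is \emph{localized in $I$} if $e_r\preceq a\preceq e_s$.
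It is \emph{sorted on $I$} if, for some $m\in[r,s]$, its density is $1$ on $(r,m)$ and $0$ on $(m,s)$.
Each section of $\os IA$ is either some $e_u$ with $u\notin I$ or localized in $I$.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be the pairing of a sectional product.
\begin{enumerate}
\item If $a\preceq\tilde a$ and $b\preceq\tilde b$, then
\begin{equation}\label{eq:super}
\Phi(\tilde a,\tilde b)-\Phi(a,\tilde b)-\Phi(\tilde a,b)+\Phi(a,b)\ge0 .
\end{equation}
\item For all profiles, $|\Phi(\tilde a,b)-\Phi(a,b)|\le\|\tilde a'-a'\|_1$.
\item If $a$ is localized in $I=(r,s)$, then $\Phi(a,b)-b(r)$ depends on $b$ only through the restriction of $b'$ to $I$.
\item If $a$ is localized in $I$ and $b$ is sorted on $I$, then $\Phi(a,b)=\int_0^1a'b'\dd t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:super} is the volume of a rectangle under a product of two copulas, which proves (1).
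Comparing $b$ with $e_0$ and $e_1$ gives $0\le\Phi(\tilde a,b)-\Phi(a,b)\le\tilde a(1)-a(1)$ whenever $a\preceq\tilde a$.
For arbitrary $a$ and $\tilde a$, we obtain (2) by comparing both with the profile of density $\max(a',\tilde a')$.

For (3), let $b_I\preceq b$ have density $b'\one_I$.
From $e_r\preceq a\preceq e_s$ and \eqref{eq:super},
\[
b(r)-b_I(r)\le\Phi(a,b)-\Phi(a,b_I)\le b(s)-b_I(s),
\]
and both bounds equal $b(r)$.
In the situation of (4), the densities of $b$ and of some $e_m$ with $m\in[r,s]$ agree on $I$.
Thus $\Phi(a,b)=b(r)+\Phi(a,e_m)-r=b(r)+a(m)-r=\int_0^1a'b'\dd t$.
\end{proof}

\section{A one-parameter family of products}\label{sec:family}

For profiles $a,b$ and $0<\gamma<\infty$, put
\[
w(t)=e^{\gamma(a(t)+b(t)-t)},\qquad Z(t)=1+\gamma\int_0^twa'b'\dd s,\qquad \Phi_\gamma(a,b)=\frac1\gamma\log Z(1).
\]
Further, let $\Phi_0(a,b)=\int_0^1a'b'\dd t$ and $\Phi_\infty(a,b)=\max_t(a(t)+b(t)-t)$, so that
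\[
(A*_\gamma B)(u,v)=\Phi_\gamma(A(u,\cdot),B(\cdot,v)),\qquad 0\le\gamma\le\infty.
\]
We denote by
\[
F_\gamma(u,v)=\frac1\gamma\log\left(1+\frac{(e^{\gamma u}-1)(e^{\gamma v}-1)}{e^\gamma-1}\right)
\]
the Frank copula whose usual parameter is $-\gamma$.
Its limiting cases are $F_0=\Pi$ and $F_\infty=C^-$.

\begin{theorem}\label{thm:existence}
For each $\gamma\in[0,\infty]$, the operation $*_\gamma$ is a sectional product, and $C*_\gamma F_\gamma=F_\gamma*_\gamma C=F_\gamma$ for all $C\in\Cop$.
\end{theorem}

The main point is that $A*_\gamma B$ is a copula.
We begin with two estimates.

\begin{lemma}\label{lem:bounds}
For $0<\gamma<\infty$, we have $w\le Z$ on $[0,1]$ and
\begin{equation}\label{eq:bounds}
e^{-\gamma}\Phi_0\le\Phi_\gamma\le\Phi_0,\qquad \Phi_\infty\le\Phi_\gamma\le\Phi_\infty+\frac{\log(1+\gamma)}\gamma .
\end{equation}
Moreover, $\Phi_\gamma(a,b)$ is continuous in $\gamma\in[0,\infty]$, uniformly in $a$ and $b$.
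\end{lemma}

\begin{proof}
We have $Z(0)=w(0)=1$ and $(Z-w)'=\gamma w(1-a')(1-b')\ge0$, so $w\le Z$.
From $(\log Z)'=\gamma a'b'w/Z$ we get $Z\le e^{\gamma a}$, hence $e^{-\gamma}\le w/Z\le1$.
This yields the first pair of bounds.
Since $Z$ is increasing, $\max w\le Z(1)\le(1+\gamma)\max w$, which is the second pair.
These bounds give the continuity at $0$ and $\infty$.
On compact subsets of $(0,\infty)$, the derivative of $\Phi_\gamma(a,b)$ in $\gamma$ is bounded uniformly in $a,b$.
\end{proof}

\begin{lemma}\label{lem:super}
The function $\Phi_\gamma$ satisfies \eqref{eq:super} for every $\gamma\in[0,\infty]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounds}, we may assume $0<\gamma<\infty$.
The functions $\alpha=\tilde a-a$ and $\beta=\tilde b-b$ are increasing.
We show that the smooth function $G(x,y)=\Phi_\gamma(a+x\alpha,b+y\beta)$ satisfies $\partial_x\partial_yG\ge0$ on $[0,1]^2$.
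To shorten the notation, $a$ and $b$ now stand for $a+x\alpha$ and $b+y\beta$.
Set
\[
P=Z-wb',\qquad Q=Z-wa',\qquad R(t)=\int_0^t\beta'Q\dd s .
\]
By Lemma~\ref{lem:bounds}, both $P$ and $Q$ take values in $[0,Z(1)]$.
Differentiation under the integral and integration by parts give
\[
\partial_xZ(t)=\gamma\int_0^t(\alpha Z'+\alpha'wb')\dd s=\gamma\left(\alpha(t)Z(t)-\int_0^t\alpha'P\dd s\right),
\]
and in the same way $\partial_yZ=\gamma(\beta Z-R)$.
Therefore
\[
\partial_xG=\alpha(1)-\int_0^1\alpha'(t)\frac{P(t)}{Z(1)}\dd t ,
\]
and it suffices to prove $\partial_y(P(t)/Z(1))\le0$ for almost all $t$.
Since $\partial_yP=\gamma\beta P-\gamma R-w\beta'$,
\[
-Z(1)\,\partial_y\frac{P(t)}{Z(1)}=w(t)\beta'(t)+\gamma\left[R(t)+P(t)\bigl(\beta(1)-\beta(t)\bigr)-\frac{P(t)}{Z(1)}R(1)\right].
\]
The bracket is nonnegative, because $R(1)\le R(t)+Z(1)(\beta(1)-\beta(t))$, $R(t)\ge0$ and $0\le P(t)\le Z(1)$.
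\end{proof}

Associativity comes from a distortion of copulas, a construction studied for instance by \citet{Morillas}.
For $0<\gamma<\infty$, let $h(t)=h_\gamma(t)=(e^{\gamma t}-1)/(e^\gamma-1)$, and let $h_0(t)=t$.
Define
\[
\widehat C(h(u),h(v))=h(C(u,v)),\qquad \hat a(h(t))=h(a(t)).
\]
For $\gamma>0$, the function
\begin{equation}\label{eq:poisson}
h(C(u,v))=\sum_{m\ge1}\frac{\gamma^m}{m!\,(e^\gamma-1)}\,C(u,v)^m
\end{equation}
is a mixture of the distribution functions of the componentwise maxima of $m$ independent observations from $C$.
Both of its margins are $h$.
Hence $\widehat C$ is a copula and $\hat a$ is a profile.
We have
\begin{equation}\label{eq:density}
\hat a'(h(t))=e^{\gamma(a(t)-t)}a'(t)
\end{equation}
almost everywhere, and the substitution $z=h(t)$ shows that
\begin{equation}\label{eq:conj}
h(\Phi_\gamma(a,b))=\int_0^1\hat a'(z)\,\hat b'(z)\dd z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
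Let $\gamma<\infty$.
Since $\hat e_u=e_{h(u)}$, equation \eqref{eq:conj} gives $\Phi_\gamma(e_u,b)=b(u)$ and $\Phi_\gamma(a,e_v)=a(v)$.
Thus $C^+$ is a unit, and $A*_\gamma B$ has the boundary values of a copula.
By Lemma~\ref{lem:super}, it is a copula.
Now \eqref{eq:conj} reads
\begin{equation}\label{eq:hom}
\widehat{A*_\gamma B}=\widehat A*\widehat B .
\end{equation}
The distortion is injective and $\widehat{F_\gamma}=\Pi$.
Associativity and the assertion on $F_\gamma$ therefore follow from the corresponding properties of $*$ and $\Pi$.
The case $\gamma=\infty$ follows by letting $\gamma\to\infty$, using \eqref{eq:bounds} and the continuity of $\Phi_\infty$ under uniform convergence.
\end{proof}

The restriction of $h_\gamma$ to an interval $I$ is an affinely rescaled copy of $h_{\gamma|I|}$.
Thus the distortion acts on an ordinal sum by moving $I_k$ to $h(I_k)$ and distorting the $k$-th summand with parameter $\gamma|I_k|$.
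In particular, for $\gamma<\infty$,
\begin{equation}\label{eq:franksum}
E=(\os{I_k}{F_{\gamma|I_k|}})_k\quad\text{satisfies}\quad \widehat E=(\os{h(I_k)}{\Pi})_k .
\end{equation}
For the same reason,
\begin{equation}\label{eq:ordinal}
(\os{I_k}{A_k})_k*_\gamma(\os{I_k}{B_k})_k=(\os{I_k}{A_k*_{\gamma|I_k|}B_k})_k .
\end{equation}
By \eqref{eq:bounds}, the last identity extends to $\gamma=\infty$.

\section{The classification of sectional products}\label{sec:classification}

\begin{theorem}\label{thm:main}
A binary operation on $\Cop$ is a sectional product if and only if it equals $*_\gamma$ for some $\gamma\in[0,\infty]$. The parameter $\gamma$ is unique.
\end{theorem}

Throughout this section, $\diamond$ is a sectional product with pairing $\Phi$.
We study how the shuffle which exchanges two adjacent intervals acts on a profile.
Under the Markov product, it simply exchanges the two corresponding pieces of the density.
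Under $\diamond$, some mass may pass from one piece to the other.
The amount turns out to be a function of two real variables which satisfies a pair of functional equations and determines $\diamond$.

A \emph{block} of length $x$ is a measurable function $f:(0,x)\to[0,1]$, up to null sets.
Its mass is $m(f)=\int_0^xf\dd t$ and its \emph{vacancy} is $\bar m(f)=x-m(f)$.
We write $\one_x$ and $\zero_x$ for the constant blocks and $[f,g]$ for concatenation, and we identify a profile with its density, a block of length $1$.

For $r,x,y\ge0$ with $r+x+y\le1$, consider the intervals
\[
I=(r,r+x),\quad J=(r+x,r+x+y),\quad J'=(r,r+y),\quad I'=(r+y,r+x+y).
\]
Let $\theta$ translate $I'$ onto $I$ and $J'$ onto $J$ and fix all other points.
The \emph{swap} $S=S_{r,x,y}$ is the copula of $(U,\theta(U))$ with $U$ uniform.
Its Markov operator maps $[p,f,g,\tilde p]$ to $[p,g,f,\tilde p]$, where $p,f,g$ have lengths $r,x,y$.
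It is an ordinal sum with a single summand on $(r,r+x+y)$, and this summand does not depend on $r$.

The following relations have the form of the naturality and hexagon axioms for a braiding \citep{JS}.

\begin{lemma}\label{lem:braid}
For every $A\in\Cop$,
\begin{equation}\label{eq:natural}
S\diamond\os IA=\os{I'}A\diamond S,\qquad S\diamond\os JA=\os{J'}A\diamond S .
\end{equation}
Moreover,
\begin{equation}\label{eq:hexagon}
S_{r,x,y_1+y_2}=S_{r+y_1,x,y_2}\diamond S_{r,x,y_1},\qquad S_{r,x_1+x_2,y}=S_{r,x_1,y}\diamond S_{r+x_1,x_2,y}.
\end{equation}
\end{lemma}

\begin{proof}
For the Markov product, all four identities are immediate from the description of the Markov operators.
The column sections of $S_{r,x,y}$ have densities $\one_{\{\theta\le v\}}$.
They are sorted on $(0,r+y)$ and on $(r+y,1)$, since $\theta$ increases on these intervals.
Likewise, the row sections are sorted on $(0,r+x)$ and on $(r+x,1)$.
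For an open interval $H$, Lemma~\ref{lem:basic}(4) therefore gives
\begin{align*}
\os HA\diamond S_{r,x,y}&=\os HA*S_{r,x,y}&&\text{if } r+y\notin H,\\
S_{r,x,y}\diamond\os HA&=S_{r,x,y}*\os HA&&\text{if } r+x\notin H.
\end{align*}
Each product in \eqref{eq:natural} and \eqref{eq:hexagon} is of one of these two kinds.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $f$ and $g$ be blocks of lengths $x$ and $y$.
\begin{enumerate}
\item For each $A\in\Cop$ there is a block $A\diamond f$ with the length and mass of $f$ such that
\[
\os IA\diamond[p,f,\tilde p]=[p,A\diamond f,\tilde p]
\]
whenever $f$ occupies the interval $I$. It depends neither on $p,\tilde p$ nor on the position of $I$.
\item There is $A\in\Cop$ with $f=A\diamond[\one_{m(f)},\zero_{\bar m(f)}]$.
\item If $f=\one_x$ or $g=\zero_y$, and $p$ has length $r$, then $S_{r,x,y}\diamond[p,f,g,\tilde p]=[p,g,f,\tilde p]$.
\end{enumerate}
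\end{lemma}

\begin{proof}
Let $I=(r,r+x)$ and $b=[p,f,\tilde p]$.
For $u\notin I$ we have $(\os IA\diamond b)(u)=\Phi(e_u,b)=b(u)$.
For $u\in I$, the number $(\os IA\diamond b)(u)-b(r)$ does not depend on $p,\tilde p$, by Lemma~\ref{lem:basic}(3).
This proves (1) with a block $A\diamond_rf$ that might still depend on $r$.

Applying this to the swap, we see that it suffices to prove (3) for $p=\one_r$ and $\tilde p=0$.
The profile $[p,f,g,\tilde p]$ is then localized in $J$ or in $I$, and the row sections of the swap are sorted on both intervals.
By Lemma~\ref{lem:basic}(4), the swap acts on this profile as it does under the Markov product, which is (3).

Now apply the first identity in \eqref{eq:natural} to $[p,f,\zero_y,\tilde p]$ and use (3).
The result is $A\diamond_rf=A\diamond_{r+y}f$, which completes (1).
For (2), choose $A$ such that $A(\cdot,m(f)/x)$ has density $t\mapsto f(xt)$.
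By \eqref{eq:axioms}, the profile $\os IA\diamond e_{r+m(f)}$ is the column section of $\os IA$ at $r+m(f)$, and this has density $f$ on $I$.
\end{proof}

By Lemma~\ref{lem:blocks}(1), a swap transforms adjacent blocks $[f,g]$ of lengths $x,y$ into blocks $[\tilde g,\tilde f]$ of lengths $y,x$ which depend only on $f$ and $g$.
We define the \emph{flux}
\[
\kappa(f,g)=m(\tilde f)-m(f)=m(g)-m(\tilde g),
\]
and put $K(\xi,\eta)=\kappa(\zero_\xi,\one_\eta)$ for $\xi,\eta\ge0$ with $\xi+\eta\le1$.
The two expressions for the flux show that $0\le K(\xi,\eta)\le\min(\xi,\eta)$.
If $a$ has density $\one_{(\xi,\xi+\eta)}$, then $S_{0,\xi,\eta}(\eta,\cdot)=a$, so that
\begin{equation}\label{eq:Kformula}
K(\xi,\eta)=\eta-\Phi(a,a).
\end{equation}

\begin{lemma}\label{lem:flux}
We have $\kappa(f,g)=K(\bar m(f),m(g))$, and $K$ determines $S\diamond b$ for every swap $S$ and every profile $b$.
Whenever the left sides are defined,
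\begin{align}
K(\xi,\eta_1+\eta_2)&=K(\xi,\eta_1)+K\bigl(\xi-K(\xi,\eta_1),\eta_2\bigr),\label{eq:E1}\\
K(\xi_1+\xi_2,\eta)&=K(\xi_1,\eta)+K\bigl(\xi_2,\eta-K(\xi_1,\eta)\bigr).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:hexagon}, we can swap $f$ with $[g_1,g_2]$ by first transforming $[f,g_1]$ into $[\tilde g_1,f^\circ]$ and then swapping $f^\circ$ with $g_2$.
Similarly, we can swap $[f_1,f_2]$ with $g$ by first transforming $[f_2,g]$ into $[g^\circ,\tilde f_2]$ and then swapping $f_1$ with $g^\circ$.
Hence
\begin{equation}\label{eq:additive}
\kappa(f,[g_1,g_2])=\kappa(f,g_1)+\kappa(f^\circ,g_2),\qquad \kappa([f_1,f_2],g)=\kappa(f_2,g)+\kappa(f_1,g^\circ).
\end{equation}
By \eqref{eq:natural}, the swap transforms $[A\diamond f,B\diamond g]$ into $[B\diamond\tilde g,A\diamond\tilde f]$.
Since the action preserves mass, $\kappa(A\diamond f,B\diamond g)=\kappa(f,g)$.
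Lemma~\ref{lem:blocks}(2) now gives
\[
\kappa(f,g)=\kappa\bigl([\one_{m(f)},\zero_{\bar m(f)}],[\one_{m(g)},\zero_{\bar m(g)}]\bigr).
\]
By \eqref{eq:additive} and Lemma~\ref{lem:blocks}(3), the two outer blocks can be deleted without changing the flux.
This proves the formula for $\kappa$, and \eqref{eq:E1} and \eqref{eq:E2} become special cases of \eqref{eq:additive}.

Finally, for each splitting $g=[g_1,g_2]$, the initial piece $\tilde g_1$ of $\tilde g$ has mass $m(g_1)-\kappa(f,g_1)$.
For each splitting $f=[f_1,f_2]$, the final piece $\tilde f_2$ of $\tilde f$ has mass $m(f_2)+\kappa(f_2,g)$.
These masses are given by $K$, and they determine $\tilde g$ and $\tilde f$.
\end{proof}

Let $K_\gamma$ be the function $K$ belonging to $*_\gamma$.
From \eqref{eq:Kformula}, we find $K_0=0$, $K_\infty(\xi,\eta)=\min(\xi,\eta)$, and
\begin{equation}\label{eq:Kgamma}
1-e^{-\gamma K_\gamma(\xi,\eta)}=(1-e^{-\gamma\xi})(1-e^{-\gamma\eta}),\qquad 0<\gamma<\infty .
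\end{equation}

\begin{lemma}\label{lem:solve}
There is exactly one $\gamma\in[0,\infty]$ with $K=K_\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:E1}, \eqref{eq:E2} and $0\le K\le\min(\xi,\eta)$, the function $K$ is increasing and $1$-Lipschitz in each variable.
The increment $K(\xi,\eta+t)-K(\xi,\eta)=K(\xi-K(\xi,\eta),t)$ is thus decreasing in $\eta$, so $K(\xi,\cdot)$ is concave.
Consequently,
\[
\varphi(\xi)=\lim_{t\downarrow0}\frac{K(\xi,t)}t\in[0,1]
\]
exists for $0\le\xi<1$, is increasing, and vanishes at $0$.
Dividing \eqref{eq:E2} by $\eta$ and letting $\eta\downarrow0$, we obtain
\[
1-\varphi(\xi_1+\xi_2)=(1-\varphi(\xi_1))(1-\varphi(\xi_2)),\qquad \xi_1+\xi_2<1 .
\]
If $1-\varphi$ vanishes at some $\xi>0$, it vanishes at every $\xi/n$ and hence on $(0,1)$.
Otherwise $-\log(1-\varphi)$ is additive and increasing, hence linear.
In both cases, $\varphi(\xi)=1-e^{-\gamma\xi}$ on $(0,1)$ for a unique $\gamma\in[0,\infty]$.
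The explicit formulas show that $K_\gamma$ gives rise to this same function $\varphi$.

Fix $\xi<1$.
By \eqref{eq:E1}, both $K(\xi,\cdot)$ and $K_\gamma(\xi,\cdot)$ are Lipschitz solutions of $k'=\varphi(\xi-k)$ almost everywhere, with $k(0)=0$.
As $\varphi$ is increasing, the square of their difference has a nonpositive derivative.
Hence they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Theorem~\ref{thm:existence} and Lemma~\ref{lem:solve}, it remains to show that $K=K_\gamma$ implies $\Phi=\Phi_\gamma$.
By Lemma~\ref{lem:flux}, we have $S\diamond b=S*_\gamma b$ for all swaps $S$ and profiles $b$.
Call a profile \emph{elementary} if its density is the indicator of a finite union of intervals.
For a profile $a$, let $a^{(n)}$ be the elementary profile which agrees with $a$ on the grid $\{0,1/n,\dots,1\}$ and is sorted on each cell $I_i=((i-1)/n,i/n)$.

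\emph{Step 1: one argument is elementary.}
Let $a$ be elementary.
We prove $\Phi(a,\cdot)=\Phi_\gamma(a,\cdot)$ by induction on the number of jumps of $a'$ from $0$ to $1$.
If there are none, then $a=e_u$ and \eqref{eq:axioms} applies.
Otherwise, write $a=[\one_r,\zero_x,\one_y,\tilde p]$ with $x,y>0$ and $y$ maximal.
The profile $a_1=[\one_r,\one_y,\zero_x,\tilde p]$ has one such jump fewer and is sorted on $(r,r+x+y)$.
For $S=S_{r,x,y}$, Lemma~\ref{lem:basic}(4) gives $a_1\diamond S=a_1*_\gamma S=a_1*S=a$.
Hence
\[
\Phi(a,b)=\Phi(a_1,S\diamond b)=\Phi_\gamma(a_1,S*_\gamma b)=\Phi_\gamma(a,b).
\]
By \eqref{eq:Kformula}, the pairing $(a,b)\mapsto\Phi(b,a)$ has the same function $K$.
Since $\Phi_\gamma$ is symmetric, $\Phi(a,b)=\Phi_\gamma(a,b)$ also holds whenever $b$ is elementary.

Elementary profiles are not dense for the norm in Lemma~\ref{lem:basic}(2), so a further argument is needed.

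\emph{Step 2: arbitrary profiles, $\gamma=\infty$.}
By Lemma~\ref{lem:blocks}, there are copulas $D_i=\os{I_i}{A_i}$ with $b=D_1\diamond\dots\diamond D_n\diamond b^{(n)}$.
Put $a_n=a\diamond D_1\diamond\dots\diamond D_n$.
The column section of $D_i$ at any grid point $v$ is $e_v$, so $a_n$ agrees with $a$ on the grid.
Thus $a_n\to a$ and $b^{(n)}\to b$ uniformly, and Step~1 yields
\[
\Phi(a,b)=\Phi(a_n,b^{(n)})=\Phi_\infty(a_n,b^{(n)})\longrightarrow\Phi_\infty(a,b).
\]

\emph{Step 3: arbitrary profiles, $\gamma<\infty$.}
Fix $n$ and let $E=(\os{I_i}{F_{\gamma/n}})_{i\le n}$.
As $E$ is symmetric, we may write $L_na=a*_\gamma E=E*_\gamma a$.
By \eqref{eq:conj} and \eqref{eq:franksum}, the profile $\widehat{L_na}$ is the piecewise linear interpolant of $\hat a$ at the points $h(i/n)$.
Hence $L_na$ agrees with $a$ on the grid and is determined by these values.

Fix $b$ and set $c=E\diamond b$.
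Since $E(i/n,\cdot)=e_{i/n}$, the profile $c$ agrees with $b$ on the grid, so $L_nc=L_nb$.
For elementary $a$, Step~1 gives $a\diamond E=L_na$ and $\Phi(a,c)=\Phi_\gamma(a,c)$.
By \eqref{eq:axioms}, this means that
\begin{equation}\label{eq:step3}
\Phi(L_na,b)=\Phi_\gamma(a,c).
\end{equation}
For arbitrary $a$, apply \eqref{eq:step3} to $a^{(jn)}$ and let $j\to\infty$.
The left side equals $\Phi(L_na,b)$ for every $j$.
The right side converges to $\Phi_\gamma(a,c)$ by \eqref{eq:conj}, because uniform convergence of profiles implies weak convergence of their densities in $L^2$.
Thus \eqref{eq:step3} holds for all $a$.
Applying it to $L_na$, we find
\[
\Phi(L_na,b)=\Phi_\gamma(L_na,c)=\Phi_\gamma(a,L_nc)=\Phi_\gamma(a,L_nb)=\Phi_\gamma(L_na,b).
\]
As $n\to\infty$, the densities of the interpolants of $\hat a$ converge to $\hat a'$ in $L^1$.
By \eqref{eq:density}, also $(L_na)'\to a'$ in $L^1$.
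Lemma~\ref{lem:basic}(2) now gives $\Phi(a,b)=\Phi_\gamma(a,b)$.
\end{proof}

The theorem contains an axiomatic description of the Markov product.

\begin{corollary}\label{cor:markov}
For a sectional product $\diamond$, each of the conditions $\Pi\diamond\Pi=\Pi$ and $C^-\diamond C^-=C^+$ holds if and only if $\diamond$ is the Markov product.
\end{corollary}

\begin{proof}
The Markov product satisfies both conditions.
For $\gamma>0$, the value of $\Pi*_\gamma\Pi$ at $(1/2,1/2)$ is $\gamma^{-1}\log(1+\gamma/4)<1/4$, read as $0$ for $\gamma=\infty$.
The value of $C^-*_\gamma C^-$ there is $1/2-K_\gamma(1/2,1/2)<1/2$.
\end{proof}

\begin{remark}
None of the three requirements on a sectional product can be dropped.
The generalized products $\int_0^1C_t(\partial_2A(u,t),\partial_1B(t,v))\dd t$, for measurable families of copulas $C_t$, are computed from sections and have the unit $C^+$.
They send $(C^-,C^-)$ to $C^+$, so they fail to be associative unless they coincide with $*$.
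The constant operation with value $\Pi$ lacks only the unit.
Transporting $*$ by the bijection of $\Cop$ which exchanges $\Pi$ and $(\Pi+C^+)/2$ gives an associative operation with unit $C^+$ whose zero element is none of the $F_\gamma$.
\end{remark}

\section{Idempotents and stochastic monotonicity}\label{sec:idempotents}

Theorem~4.2 of \citet{SS} states that $D*C\le C$ for all $D\in\Cop$ if and only if $C$ is stochastically increasing.
Its counterpart for the deformed products is as follows.

\begin{proposition}\label{prop:order}
Let $0\le\gamma<\infty$ and $C\in\Cop$. The following conditions are equivalent.
\begin{enumerate}
\item $D*_\gamma C\le C$ for all $D\in\Cop$.
\item $\widehat C$ is stochastically increasing.
\item For each $v$, the function $u\mapsto e^{\gamma(C(u,v)-u)}\partial_1C(u,v)$ agrees almost everywhere with a decreasing function.
\end{enumerate}
For $\gamma=\infty$, condition (1) holds for every $C$.
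\end{proposition}

\begin{proof}
Conditions (2) and (3) are equivalent by \eqref{eq:density}, and (2) implies (1) by \eqref{eq:hom} and the theorem just quoted.
Assume (1) and take $D=\os I{F_{\gamma|I|}}$.
By \eqref{eq:franksum}, the column sections of $\widehat D*\widehat C$ arise from those of $\widehat C$ by inserting the chord over $h(I)$.
Thus all chords lie below the graphs, which is (2).
Finally, $a\le e_u$ for every profile $a$ of mass $u$, so $\Phi_\infty(a,b)\le\Phi_\infty(e_u,b)=b(u)$.
\end{proof}

Since $C(u,v)-u$ is decreasing in $u$, the class described by (3) grows with $\gamma$.
For finite $\gamma$ it is a proper subclass of $\Cop$, as it does not contain $C^-$.
Nevertheless, the convergence of powers and the description of idempotents require no monotonicity once $\gamma>0$.

\begin{theorem}\label{thm:iterates}
Let $0<\gamma\le\infty$, let $C$ be any $2$-copula, and let $I_k$ be the components of $\{t:C(t,t)<t\}$. Then
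\[
C^{*_\gamma n}\longrightarrow(\os{I_k}{F_{\gamma|I_k|}})_k
\]
uniformly as $n\to\infty$.
The idempotents of $*_\gamma$ are exactly the ordinal sums $(\os{I_k}{F_{\gamma|I_k|}})_k$ over countable, possibly empty, families of disjoint open intervals.
\end{theorem}

For $\gamma=\infty$, this is a continuous analogue of the classical fact that the idempotent permutations for the Demazure product are those which reverse consecutive intervals.
For finite $\gamma$, the proof rests on the next lemma.

\begin{lemma}\label{lem:strict}
Let $0<\gamma<\infty$ and suppose that $C(t,t)<t$ on $(0,1)$.
Then $\|T_{\widehat C}f\|_2<\|f\|_2$ for every nonconstant $f\in L^2([0,1])$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ have distribution function $\widehat C$.
Equality of the norms means that $f(Y)=T_{\widehat C}f(X)$ almost surely.
Suppose this holds for a nonconstant $f$.
Passing to level sets and applying $h^{-1}$, we obtain Borel sets $G$ and $H$, with $H$ of Lebesgue measure in $(0,1)$, such that $\one_G(u)=\one_H(v)$ almost surely under the distribution \eqref{eq:poisson}.
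Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent with distribution function $C$.
The terms $m=1$ and $m=2$ in \eqref{eq:poisson} show that, almost surely,
\[
\one_G(U_i)=\one_H(V_i),\qquad \one_G(\max(U_1,U_2))=\one_H(\max(V_1,V_2)).
\]
Hence $\one_G(U_1)=\one_G(U_2)$ almost surely on the event $(U_1-U_2)(V_1-V_2)<0$.

Split the measure of $C$ into its restrictions to $\{u\in G\}$ and $\{u\notin G\}$.
Both are nonzero; let $\Sigma_1$ and $\Sigma_0$ be their supports.
Since strict discordance is an open condition,
\begin{equation}\label{eq:concordant}
(x-x')(y-y')\ge0\qquad\text{for all }(x,y)\in\Sigma_0,\ (x',y')\in\Sigma_1 .
\end{equation}
The projections of $\Sigma_0$ and $\Sigma_1$ to the first axis are closed, cover $[0,1]$, and both meet $(0,1)$.
By connectedness, they have a common point $u\in(0,1)$.

Take $(x,y)$ and $(x',y')$ in $\Sigma_0\cup\Sigma_1$ with $x<u<x'$.
We claim that $y\le y'$.
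If the points lie in different sets $\Sigma_i$, this is \eqref{eq:concordant}.
If both lie in $\Sigma_i$, choose $(u,z)\in\Sigma_{1-i}$; then \eqref{eq:concordant} gives $y\le z\le y'$.
It follows that, for some $v$, the events $\{U_1\le u\}$ and $\{V_1\le v\}$ agree almost surely.
Thus $v=u$ and $C(u,u)=u$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
By \eqref{eq:ordinal}, it suffices to prove pointwise convergence to $F_\gamma$ when $C(t,t)<t$ on $(0,1)$.

Let $\gamma<\infty$.
We use a standard argument for powers of contractions, cf.\ \citet{Foguel}.
Let $T$ be the restriction of $T_{\widehat C}$ to the functions of mean zero in $L^2$, and put $\Delta=(\mathrm{Id}-T^*T)^{1/2}$.
By Lemma~\ref{lem:strict}, this self-adjoint operator is injective, so it has dense range.
Since
\[
\|\Delta T^nf\|_2^2=\|T^nf\|_2^2-\|T^{n+1}f\|_2^2\longrightarrow0,
\]
the bounded sequence $T^nf$ converges weakly to $0$.
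Taking $f=\one_{[0,v]}-v$ and integrating over $[0,u]$, we get $\widehat C^{*n}(u,v)\to uv$.
By \eqref{eq:hom}, this means $C^{*_\gamma n}\to F_\gamma$.

Let $\gamma=\infty$.
By Proposition~\ref{prop:order}, the powers decrease to a copula $E$, and $C*_\infty E=E$ by continuity.
Fix $v$ and put $b=E(\cdot,v)$.
For each $u\in(0,1)$ there is $t$ with
\[
b(u)-b(t)=C(u,t)-t ,
\]
and $t\ne u$ because $C(u,u)<u$.
If $t<u$, then $b$ is constant on $[t,u]$, since $C(u,t)\le t$.
If $t>u$, then $b$ has slope $1$ on $[u,t]$, since $C(u,t)\le u$.
Now suppose $b(u_0)>0$.
Let $u_1>0$ be the first point where $b$ takes the value $b(u_0)$, and let $u_2\ge u_1$ be maximal with $b(u_2)-b(u_1)=u_2-u_1$.
Neither alternative can hold at $u_2$, so $u_2=1$.
Hence $b(u_0)=v-(1-u_0)$, and we conclude that $E=C^-$.

An idempotent is the limit of its own powers, so it has the stated form.
Conversely, these ordinal sums are idempotent by \eqref{eq:ordinal} and Theorem~\ref{thm:existence}.
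\end{proof}

Recall that a copula is stochastically monotone if it is concave in the first variable or convex in the first variable.
By Theorem~5.1 of \citet{SS}, the stochastically monotone idempotents of $*$ are exactly the ordinal sums of $\Pi$.
We can now single out this class by a stability property.

\begin{corollary}\label{cor:persist}
An idempotent $C$ of the Markov product is stochastically monotone if and only if there are $\gamma_n>0$ with $\gamma_n\to0$ and idempotents $E_n$ of $*_{\gamma_n}$ with $E_n\to C$ uniformly.
\end{corollary}

\begin{proof}
The ordinal sum $(\os{I_k}\Pi)_k$ is the limit of $(\os{I_k}{F_{\gamma|I_k|}})_k$ as $\gamma\downarrow0$.
Conversely, let $E_n\to C$ be as stated, and let $\widehat E_n$ be the distortion of $E_n$ with parameter $\gamma_n$.
By Theorem~\ref{thm:iterates} and \eqref{eq:franksum}, it is an ordinal sum of $\Pi$, and hence concave in the first variable.
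As $h_{\gamma_n}$ converges uniformly to the identity, $\widehat E_n\to C$.
Thus $C$ is concave in the first variable.
\end{proof}

\section{Multiplication in the Hecke algebra}\label{sec:hecke}

We multiply permutations of $\{1,\dots,n\}$ from left to right, so that $(\sigma\tau)(i)=\tau(\sigma(i))$, and write $\ell(\sigma)$ for the number of inversions.
Let
\[
r_\sigma(i,j)=\#\{k\le i:\sigma(k)\le j\},
\]
and let $C_\sigma$ be the checkerboard copula which interpolates the values $C_\sigma(i/n,j/n)=r_\sigma(i,j)/n$ bilinearly.

The Iwahori--Hecke algebra with parameter $q\in[0,1]$, in its stochastic normalization, has a basis $(H_\sigma)$ indexed by permutations.
For an adjacent transposition $s$,
\[
H_\sigma H_s=\begin{cases}H_{\sigma s}&\text{if }\ell(\sigma s)>\ell(\sigma),\\ qH_{\sigma s}+(1-q)H_\sigma&\text{if }\ell(\sigma s)<\ell(\sigma).\end{cases}
\]
The coefficients of $H_\sigma H_\tau$ are polynomials in $q$ and form a probability distribution.
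We call a random permutation with this distribution a \emph{$q$-product} of $\sigma$ and $\tau$.
It is obtained by applying the letters of a reduced word of $\tau$ to $\sigma$, where a step that would remove an inversion is carried out only with probability $q$.
The case $q=1$ is composition, and $q=0$ is the Demazure product.

\begin{theorem}\label{thm:hecke}
Let $\sigma,\tau$ be permutations of $\{1,\dots,n\}$, let $\gamma\in[0,\infty]$, and let $\pi$ be a $q$-product of $\sigma$ and $\tau$ with $q=e^{-\gamma/n}$.
For all $\varepsilon>0$,
\[
\Prob\left(d_\infty(C_\pi,\,C_\sigma*_\gamma C_\tau)>\varepsilon+\frac2n+\sqrt{\frac{\log(n+1)}n}\right)\le2n^2e^{-2n\varepsilon^2}.
\]
If $0<\gamma<\infty$ and $u,v\in\{0,1/n,\dots,1\}$, then
\begin{equation}\label{eq:exact}
\E\, e^{\gamma C_\pi(u,v)}=e^{\gamma(C_\sigma*_\gamma C_\tau)(u,v)} .
\end{equation}
\end{theorem}

The use of the exponential of a height function is familiar from exclusion processes and from the stochastic six-vertex model; see \citet{BG} for the same scaling of $q$.

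We need the following theorem of \citet{Iwahori}.
Let $1/q$ be a prime power, and consider complete flags in an $n$-dimensional vector space over the field with $1/q$ elements.
A pair of flags $(\mathcal F,\mathcal G)$ is in position $\sigma$ if $\dim(\mathcal F_i\cap\mathcal G_j)=r_\sigma(i,j)$ for all $i,j$.
Consider the doubly stochastic matrices which move a flag $\mathcal F$ to a uniformly chosen $\mathcal G$ with $(\mathcal F,\mathcal G)$ in position $\sigma$.
These matrices multiply according to the same rules as the $H_\sigma$.

\begin{lemma}\label{lem:chain}
Let $q\in[0,1]$, fix $i,j$, and put $a_k=r_\sigma(i,k)$, $b_k=r_\tau(k,j)$ and $d_k=(a_k-a_{k-1})(b_k-b_{k-1})$.
Let $\omega_1,\dots,\omega_n$ be independent and uniform on $(0,1]$, and define
\[
z_0=0,\qquad m_k=k-a_k-b_k+z_k,\qquad z_k=z_{k-1}+d_k\one_{\{\omega_k\le q^{m_{k-1}}\}},
\]
with $0^0=1$.
Then $m_k\ge0$ for all $k$, and $r_\pi(i,j)$ has the same distribution as $z_n$ for a $q$-product $\pi$ of $\sigma$ and $\tau$.
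\end{lemma}

\begin{proof}
The sequence $m_k$ can decrease only by one, and only when $d_k=1$ and $z_k=z_{k-1}$.
This is impossible if $m_{k-1}=0$, so $m_k\ge0$.
Both distributions in question are therefore polynomial in $q$, and we may assume that $1/q$ is a prime power.

Fix a flag $\mathcal G$, with $\mathcal G_k$ spanned by $g_1,\dots,g_k$.
Choose flags $\mathcal F$ and $\mathcal H$ independently and uniformly such that $(\mathcal F,\mathcal G)$ is in position $\sigma$ and $(\mathcal G,\mathcal H)$ is in position $\tau$.
By Iwahori's theorem and the transitivity of the general linear group on flags, the position of $(\mathcal F,\mathcal H)$ is a $q$-product of $\sigma$ and $\tau$.
The spaces $X_k=\mathcal F_i\cap\mathcal G_k$ and $Y_k=\mathcal H_j\cap\mathcal G_k$ have dimensions $a_k$ and $b_k$.
It suffices to show that $\dim(X_k\cap Y_k)$ has the transition probabilities of $z_k$.

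If $d_k=0$, then $X_k$ or $Y_k$ lies in $\mathcal G_{k-1}$, and the intersection does not grow.
If $d_k=1$, then $X_k$ and $Y_k$ arise from $X_{k-1}$ and $Y_{k-1}$ by adjoining vectors $g_k+x$ and $g_k+y$ with $x,y\in\mathcal G_{k-1}$.
The intersection grows, by one dimension, exactly when $x-y\in X_{k-1}+Y_{k-1}$.

For $\zeta\in\mathcal G_{k-1}$, consider the linear map which sends $g_k$ to $g_k+\zeta$ and fixes the other basis vectors.
It preserves $\mathcal G$ and fixes $\mathcal G_{k-1}$ pointwise.
Apply it to $\mathcal F$ with an independent uniform $\zeta$.
This changes neither the joint law of the flags nor $X_{k-1}$ and $Y_{k-1}$, and it replaces $x$ by $x+\zeta$.
Given $X_{k-1}$ and $Y_{k-1}$, which determine all earlier spaces, the intersection thus grows with probability $q^c$, where
\[
c=k-1-\dim(X_{k-1}+Y_{k-1})=k-1-a_{k-1}-b_{k-1}+\dim(X_{k-1}\cap Y_{k-1}).\qedhere
\]
\end{proof}

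\begin{proof}[Proof of Theorem~\ref{thm:hecke}]
Fix $i,j$ and use the notation of Lemma~\ref{lem:chain}.
The profiles $a=C_\sigma(i/n,\cdot)$ and $b=C_\tau(\cdot,j/n)$ interpolate $a_k/n$ and $b_k/n$ linearly.
Each update $z_{k-1}\mapsto z_k$ is increasing and $1$-Lipschitz on the integers where it is defined.
Changing a single $\omega_k$ therefore changes $z_n$ by at most one.
The method of bounded differences \citep{McDiarmid} gives, for all $\lambda>0$,
\begin{equation}\label{eq:mcd}
\E\, e^{\lambda(z_n-\E z_n)}\le e^{n\lambda^2/8},\qquad \Prob(|z_n-\E z_n|>n\varepsilon)\le2e^{-2n\varepsilon^2}.
\end{equation}

Let $0<\gamma<\infty$ and $\lambda=\gamma/n$.
Conditionally on $z_{k-1}$, the expectation of $e^{\lambda z_k}-e^{\lambda z_{k-1}}$ is
\[
d_k(e^\lambda-1)e^{\lambda(a_{k-1}+b_{k-1}-k+1)}=\gamma\int_{(k-1)/n}^{k/n}wa'b'\dd t ,
\]
which does not depend on $z_{k-1}$.
Summing over $k$ gives $\E\,e^{\lambda z_n}=Z(1)$, and this is \eqref{eq:exact}.
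By Jensen's inequality and \eqref{eq:mcd}, the difference $\Phi_\gamma(a,b)-\E z_n/n$ lies in $[0,\gamma/(8n)]$.
Also, $z_n\ge z_k\ge a_k+b_k-k$ for all $k$, so $z_n/n\ge\Phi_\infty(a,b)$.
Together with \eqref{eq:bounds}, this yields
\[
0\le\Phi_\gamma(a,b)-\frac{\E z_n}n\le\min\left(\frac\gamma{8n},\frac{\log(1+\gamma)}\gamma\right)\le\sqrt{\frac{\log(n+1)}n}.
\]
For the last inequality, use the geometric mean of the two terms if $\gamma\le n$, and the second term if $\gamma>n$.
For $\gamma=0$ we have $z_n=\sum_kd_k$, and for $\gamma=\infty$ we have $z_n=\max_k(a_k+b_k-k)$.
In both of these cases, $z_n/n=\Phi_\gamma(a,b)$.

It remains to take a union bound in \eqref{eq:mcd} over the interior grid points.
The uniform distance of two copulas exceeds their maximal distance on the grid by at most $2/n$.
\end{proof}

The Markov product is not jointly continuous for $d_\infty$, so a limit theorem for $q$-products needs a condition on the fine structure of the factors.
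It is enough that one factor comes from an independent sample.
The \emph{rank permutation} of a bivariate sample sends the rank of the first coordinate of each observation to the rank of its second coordinate.

\begin{corollary}
Let $A,B\in\Cop$, and let $\tau_n$ be the rank permutation of an i.i.d.\ sample of size $n$ from $B$.
Let $\sigma_n$ be a random permutation of $\{1,\dots,n\}$, independent of this sample, with $C_{\sigma_n}\to A$ in probability.
Suppose that $q_n\in[0,1]$ and $\gamma_n=-n\log q_n\to\gamma\in[0,\infty]$.
If $\pi_n$ is, given $\sigma_n$ and $\tau_n$, their $q_n$-product, then $C_{\pi_n}\to A*_\gamma B$ uniformly in probability.
\end{corollary}

\begin{proof}
Fix $u,v\in(0,1)$ and put $j=\lfloor nv\rfloor$.
Consider the profiles $a=A(u,\cdot)$, $b=B(\cdot,v)$, $\alpha_n=C_{\sigma_n}(u,\cdot)$ and $\beta_n=C_{\tau_n}(\cdot,j/n)$.
By Theorem~\ref{thm:hecke}, Lemma~\ref{lem:bounds} and the Lipschitz continuity of copulas, it suffices to show that $\Phi_\gamma(\alpha_n,\beta_n)\to\Phi_\gamma(a,b)$.
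All limits below are in probability.

We claim that
\begin{equation}\label{eq:weak}
\int_0^1f_n(\beta_n'-b')\dd t\longrightarrow0
\end{equation}
for uniformly bounded random functions $f_n$ independent of the sample.
Order the observations $(U_k,V_k)$ by their first coordinates.
Replacing $\beta_n'$ by $\one_{\{V_k\le v\}}$ on the $k$-th cell causes the $L^1$-error $|j-\#\{k:V_k\le v\}|/n$, which tends to $0$.
Given the first coordinates and $f_n$, these indicators are independent with means $b'(U_k)$.
Replacing them by their means changes the integral by a centered term of variance $O(1/n)$.
Finally, the step function with values $b'(U_k)$ converges to $b'$ in $L^1$.
For a continuous function in place of $b'$, this follows from the Glivenko--Cantelli theorem.
It extends to $b'$ by approximation, since $\E\, n^{-1}\sum_k|g(U_k)|=\|g\|_1$ for integrable $g$.
This proves \eqref{eq:weak}.

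Taking $f_n=\one_{[0,t]}$ shows that $\beta_n\to b$ pointwise, and hence uniformly.
Since $\alpha_n\to a$ uniformly as well, the case $\gamma=\infty$ follows.
For $\gamma<\infty$, the weights $e^{\gamma(\alpha_n+\beta_n-t)}$ converge uniformly to $w=e^{\gamma(a+b-t)}$.
Using \eqref{eq:weak} with $f_n=w\alpha_n'$, and then the weak convergence of $\alpha_n'$ to $a'$, we obtain
\[
\int_0^1w\,\alpha_n'\beta_n'\dd t\longrightarrow\int_0^1w\,a'b'\dd t .
\]
Hence $\Phi_\gamma(\alpha_n,\beta_n)\to\Phi_\gamma(a,b)$.
\end{proof}

\end{document}
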